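# A SHORT PROOF OF THE METRIC REGULARITY OF NEWTON'S ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider Newton's method for a generalized equation $f(p,x)+F(x)\ni0$ in Banach spaces, where $f$ is continuously differentiable, $D_xf$ is locally Lipschitz and $F$ has closed graph. Aragón Artacho, Dontchev, Gaydu, Geoffroy and Veliov proved that metric regularity of the linearized equation implies the Aubin property of the set of convergent Newton sequences, as a mapping of the parameter and the starting point, and that the converse holds under ample parameterization. We give a short self-contained proof of their theorem, including all its estimates of the moduli. The idea is to run the Lyusternik-Graves iteration on eventually constant sequences, whose uniform limits converge automatically.

**Key Words.** Newton's method, generalized equation, metric regularity, Aubin property, Lyusternik-Graves theorem.

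**AMS Subject Classification.** 49J53, 49K40, 65J15, 90C31.

## 1 Introduction

The theorems of Lyusternik [11] and Graves [9] rest on a simple procedure: solve a regular model problem, feed the error back into the model, and sum a geometric series. Dmitruk, Milyutin and Osmolovskiĭ [5] developed this into a general principle, by which metric regularity survives perturbations with a small Lipschitz constant.

Dontchev and Rockafellar [8] found a principle of this kind for algorithms. They considered the generalized equation

$$f(p,x)+F(x)\ni 0 \tag{1}$$

with parameter $p$, and Newton's method

$$f(p,x_{k-1})+D_xf(p,x_{k-1})(x_k-x_{k-1})+F(x_k)\ni0,\qquad k=1,2,\dots, \tag{2}$$

and showed that under strong regularity the whole sequence of iterates is locally a Lipschitz function of $p$ and $x_0$. Aragón Artacho, Dontchev, Gaydu, Geoffroy and Veliov [1, Theorem 4.2] treated mere metric regularity, where there may be many sequences, and established the Aubin property of the set of *convergent* ones. An analogue for the proximal point method is given in [2].

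Convergence is the delicate point. If $f(p,x)=x^1-p$ for $x=(x^1,x^2)\in\mathbb R^2$ and $F=0$, then (2) leaves the second coordinate free, and every Newton sequence has divergent ones arbitrarily close to it. The proof in [1] therefore follows the given sequence for finitely many steps, locates a solution of the perturbed equation, and attaches a quadratically convergent tail. It needs a parametric Lyusternik-Graves theorem, an implicit mapping theorem, a convergence theorem and a stability estimate for one Newton step, followed by estimates that join the two pieces. That is the only earlier proof we have examined, and we know of no simpler one.

The proof below needs none of these ingredients. We treat all the inclusions (2) as one inclusion for the whole sequence, and solve it by successive corrections. If the current sequence is *eventually constant*, correcting it involves only finitely many different problems, so the corrected sequence can be taken eventually constant too. The corrections decrease geometrically in the supremum norm, and a uniform limit of eventually constant sequences is convergent.

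Section 2 contains the correction lemma, and Section 3 puts (2) in a form to which it applies. In Section 4 we state the theorem, under the assumptions of [1], and derive both of its directions from the lemma. Beyond elementary calculus, the only result used without proof is the Banach open mapping theorem. We do not reprove the quadratic convergence result [1, Theorem 3.2], which is not part of the main theorem.

The lemma is a version of the classical iteration; compare [5], the coincidence theorem of Arutyunov [3], and Dontchev and Frankowska [6]. Working on a nonclosed set and then passing to its closure is in the spirit of the density and almost regularity results in [10] and [4]. In the converse direction, the use of constant sequences is taken from [1], and the rest reproves a known fact [7, Theorem 3F.9] that is quoted there. Our contribution is the use of eventually constant sequences and the resulting reduction of the whole theorem to one iteration.

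Throughout, $P$, $X$, $Y$, $Z$ and $W$ are Banach spaces, and products carry the maximum norm unless we say otherwise. We write $\mathbb B_a(x)$ for a closed ball, $\overline E$ for the closure of a set, $\operatorname{gph}$ for the graph of a mapping, and $d(x,C)$ for the distance from $x$ to $C$, with $d(x,\emptyset)=\infty$. For a bounded linear surjection $T:P\to Y$, the inner norm $\|T^{-1}\|^-=\sup_{\|y\|\le1}d(0,T^{-1}(y))$ is finite by the open mapping theorem.

**Definition 1.1** (metric regularity). *Let $\bar y\in G(\bar x)$, where $G:X\rightrightarrows Y$. We call $G$ metrically regular at $\bar x$ for $\bar y$ if, for some $\kappa>0$,*

$$d(x,G^{-1}(y))\le\kappa\, d(y,G(x))\quad\text{for all }(x,y)\text{ near }(\bar x,\bar y).$$

*The infimum of such $\kappa$ is denoted by $\operatorname{reg}(G;\bar x|\bar y)$.*

**Definition 1.2** (Aubin property). *Let $\bar z\in H(\bar p,\bar u)$, where $H:P\times X\rightrightarrows Z$. We say that $H$ has the Aubin property at $(\bar p,\bar u)$ for $\bar z$ if, for some $\kappa>0$,*

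$$d(z,H(p',u'))\le\kappa\,\|(p,u)-(p',u')\|$$

*for all $(p,u),(p',u')$ near $(\bar p,\bar u)$ and all $z\in H(p,u)$ near $\bar z$. Requiring this only for $u=u'$ defines the partial Aubin property with respect to $p$ uniformly in $u$, and the infimum of the corresponding $\kappa$ is denoted by $\widehat{\operatorname{lip}}_p(H;(\bar p,\bar u)|\bar z)$. Requiring it only for $p=p'$ defines $\widehat{\operatorname{lip}}_u(H;(\bar p,\bar u)|\bar z)$.*

## 2 A Lyusternik-Graves lemma

The set $E$ in the following lemma need not be closed, and corrections are required only at points of $E$ itself.

**Lemma 2.1** (successive corrections). *Let $E\subset Z\times W$, let $a,\kappa,\mu>0$ with $\kappa\mu<1$, and let $g:\mathbb B_a(\bar z)\to W$ be Lipschitz with constant $\mu$. Suppose that for every $(z,w)\in E$ with $z\in\mathbb B_a(\bar z)$ there is $z'$ such that*

$$(z',g(z))\in E\quad\text{and}\quad\|z'-z\|\le\kappa\|g(z)-w\|. \tag{3}$$

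*Put $K=\kappa/(1-\kappa\mu)$ and $C=\{z\in\mathbb B_a(\bar z)\mid (z,g(z))\in\overline E\}$. Then*

$$d(z,C)\le K\|g(z)-w\| \tag{4}$$

*for every $(z,w)\in\overline E$ with $\|z-\bar z\|<a/2$ and $K\|g(z)-w\|<a/2$.*

**Proof.** The last two conditions are open and (4) is preserved under limits, so we may assume that $(z,w)\in E$. Let $\delta=\|g(z)-w\|$ and $(z_0,w_0)=(z,w)$. Given $(z_n,w_n)\in E$, let $z_{n+1}$ be the point provided by (3), and put $w_{n+1}=g(z_n)$. Since $\|g(z_{n+1})-w_{n+1}\|\le\mu\|z_{n+1}-z_n\|$, induction gives

$$\|g(z_n)-w_n\|\le(\kappa\mu)^n\delta,\qquad \|z_{n+1}-z_n\|\le\kappa(\kappa\mu)^n\delta .$$

The steps add up to at most $K\delta<a/2$, so the iterates stay in $\mathbb B_a(\bar z)$ and the construction never stops. They converge to a point $z^*$ with $\|z^*-z\|\le K\delta$. As $w_n\to g(z^*)$, we have $z^*\in C$. $\square$

## 3 Newton's method as a perturbed inclusion

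Let $f:P\times X\to Y$ and $F:X\rightrightarrows Y$, and let $S(p)$ be the set of solutions of (1). Our hypotheses are those of [1].

**Standing assumptions:** *$\bar x\in S(\bar p)$; near $(\bar p,\bar x)$ the function $f$ is continuously differentiable and $D_xf$ is Lipschitz in $(p,x)$; the graph of $F$ is closed.*

Write $A=D_xf(\bar p,\bar x)$ and $T=D_pf(\bar p,\bar x)$. The linearized mapping

$$G(x)=f(\bar p,\bar x)+A(x-\bar x)+F(x) \tag{5}$$

has closed graph, and $0\in G(\bar x)$. For $(p,u)$ near $(\bar p,\bar x)$ define

$$r(p,u,x)=f(\bar p,\bar x)+A(x-\bar x)-f(p,u)-D_xf(p,u)(x-u).$$

Then $r(\bar p,\bar x,\bar x)=0$, and

$$\text{step }k\text{ of (2) holds}\iff r(p,x_{k-1},x_k)\in G(x_k),\qquad x\in S(p)\iff r(p,x,x)\in G(x). \tag{6}$$

Let $\Omega_a=\mathbb B_a(\bar p)\times\mathbb B_a(\bar x)\times\mathbb B_a(\bar x)$.

**Lemma 3.1.** *For every $\mu>0$ there is $a>0$ such that $r(p,u,x)+T(p-\bar p)$ is Lipschitz on $\Omega_a$ with constant $\mu$.*

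**Proof.** This function equals

$$-\big[f(p,u)-f(\bar p,\bar x)-T(p-\bar p)-A(u-\bar x)\big]-\big[D_xf(p,u)-A\big](x-u).$$

The derivative of the first bracket is continuous and vanishes at $(\bar p,\bar x)$, so the Lipschitz constant of that bracket on $\Omega_a$ tends to zero with $a$. The second term is a product of two Lipschitz factors, both of size $O(a)$ on $\Omega_a$, so its Lipschitz constant is $O(a)$. $\square$

## 4 The Lyusternik-Graves theorem for Newton sequences

Let $c(X)$ be the Banach space of convergent sequences $\xi=\{x_1,x_2,\dots\}$ in $X$ with the supremum norm; it is denoted by $cl_\infty(X)$ in [1]. Define

$$\Xi(p,u)=\{\xi\in c(X)\mid \xi\text{ satisfies (2) with }x_0=u\}.$$

The constant sequence $\bar\xi=\{\bar x,\bar x,\dots\}$ belongs to $\Xi(\bar p,\bar x)$. The following is Theorem 4.2 of [1].

**Theorem 4.1** (Lyusternik-Graves for Newton's method). *Let the standing assumptions hold.*

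(i) *If the mapping $G$ in (5) is metrically regular at $\bar x$ for $0$, then $\Xi$ has the Aubin property at $(\bar p,\bar x)$ for $\bar\xi$, and*

$$\widehat{\operatorname{lip}}_u(\Xi;(\bar p,\bar x)|\bar\xi)=0,\qquad \widehat{\operatorname{lip}}_p(\Xi;(\bar p,\bar x)|\bar\xi)\le\operatorname{reg}(G;\bar x|0)\cdot\|D_pf(\bar p,\bar x)\|. \tag{7}$$

(ii) *Suppose that $D_pf(\bar p,\bar x)$ is surjective (ample parameterization). If $\Xi$ has the partial Aubin property with respect to $p$ uniformly in $u$ at $(\bar p,\bar x)$ for $\bar\xi$, then $G$ is metrically regular at $\bar x$ for $0$, with*

$$\operatorname{reg}(G;\bar x|0)\le\widehat{\operatorname{lip}}_p(\Xi;(\bar p,\bar x)|\bar\xi)\cdot\|D_pf(\bar p,\bar x)^{-1}\|^-, \tag{8}$$

*and consequently (7) holds.*

**Proof of (i).** Fix $\kappa>\operatorname{reg}(G;\bar x|0)$ and $\mu\in(0,1/\kappa)$, and take $a$ from Lemma 3.1. The function $r$ is continuous and vanishes at $(\bar p,\bar x,\bar x)$, and $G$ is metrically regular with a constant smaller than $\kappa$. Hence, after decreasing $a$, for all $(p,u,x)\in\Omega_a$ and $y\in G(x)$ there is $x'$ with

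$$r(p,u,x)\in G(x')\quad\text{and}\quad\|x'-x\|\le\kappa\|r(p,u,x)-y\|. \tag{9}$$

For $(p,u)\in\mathbb B_a(\bar p)\times\mathbb B_a(\bar x)$ define $g_{p,u}:\mathbb B_a(\bar\xi)\to c(Y)$ by

$$g_{p,u}(\xi)=\{r(p,x_{k-1},x_k)\}_{k\ge1},\qquad x_0=u.$$

By Lemma 3.1, $g_{p,u}$ is Lipschitz with constant $\mu$, and

$$\|g_{p,u}(\xi)-g_{p',u'}(\xi)\|\le(\|T\|+\mu)\|p-p'\|+\mu\|u-u'\|. \tag{10}$$

Let $E\subset c(X)\times c(Y)$ be the set of pairs of *eventually constant* sequences $(\{x_k\},\{y_k\})$ with $y_k\in G(x_k)$ for all $k$. Then $\overline E$ is the set of all pairs of *convergent* sequences with $y_k\in G(x_k)$ for all $k$. Indeed, the latter set is closed because $\operatorname{gph}G$ is, and each of its elements is the uniform limit, as $N\to\infty$, of the pairs $(\{x_{\min(k,N)}\},\{y_{\min(k,N)}\})\in E$. Thus, by (6), for $\xi\in\mathbb B_a(\bar\xi)$,

$$\xi\in\Xi(p,u)\iff(\xi,g_{p,u}(\xi))\in\overline E. \tag{11}$$

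Each function $g=g_{p',u'}$ satisfies hypothesis (3). To see this, let $(\xi,\{y_k\})\in E$ with $\xi\in\mathbb B_a(\bar\xi)$, and put $x_0=u'$. For each $k\geq 1$, obtain $x'_k$ from (9) applied to $(p',x_{k-1},x_k)$ and $y_k$. These data are the same for all large $k$, so we choose the same $x'_k$ for all large $k$. Then $\xi'=\{x'_k\}$ and $g(\xi)$ are eventually constant, $(\xi',g(\xi))\in E$, and $\|\xi'-\xi\|\le\kappa\|g(\xi)-\{y_k\}\|$.

Now let $\xi\in\Xi(p,u)$ with $\|\xi-\bar\xi\|<a/2$. Apply Lemma 2.1 with $g=g_{p',u'}$ to the pair $(\xi,g_{p,u}(\xi))\in\overline E$. By (10) and (11),

$$d(\xi,\Xi(p',u'))\le\frac{\kappa}{1-\kappa\mu}\Big[(\|T\|+\mu)\|p-p'\|+\mu\|u-u'\|\Big],$$

provided that the right side is less than $a/2$. This is so for all $(p,u)$ and $(p',u')$ near $(\bar p,\bar x)$, which proves the Aubin property. Letting $\mu\downarrow0$ and then $\kappa\downarrow\operatorname{reg}(G;\bar x|0)$ gives (7). $\square$

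**Proof of (ii).** Fix $\lambda>\widehat{\operatorname{lip}}_p(\Xi;(\bar p,\bar x)|\bar\xi)$ and $\beta>\|T^{-1}\|^-$. Put $\kappa=\lambda\beta$, fix $\mu\in(0,1/\kappa)$, and let $K=\kappa/(1-\kappa\mu)$. Give $Z=P\times X$ the norm $\max\{\lambda\|p\|,\|x\|\}$, and write $\bar z=(\bar p,\bar x)$ and $s(p,x)=r(p,x,x)$.

For $b>0$, call a set $\Gamma\subset Z$ *admissible* if $\Gamma\cap\mathbb B_b(\bar z)$ is closed and, whenever $(p,x)\in\Gamma\cap\mathbb B_b(\bar z)$ and $\lambda\|p'-p\|\le b$, there is $x'$ with

$$(p',x')\in\Gamma\quad\text{and}\quad\|x'-x\|\le\lambda\|p'-p\|. \tag{12}$$

Every set $P\times\{x\}$ is admissible. So is $\operatorname{gph}S$, if $b$ is small. Indeed, it is closed near $\bar z$ by the standing assumptions. Moreover, if $x\in S(p)$, then $\{x,x,\dots\}\in\Xi(p,x)$, so by the choice of $\lambda$ some member of $\Xi(p',x)$ lies within $\lambda\|p'-p\|$ of this constant sequence. Passing to the limit in (2) shows that its limit $x'$ satisfies (12). Fix such a $b$.

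We claim that there are neighborhoods $U$ of $\bar z$ and $V$ of $0$ such that, for every admissible $\Gamma$,

$$d\big(z,\Gamma\cap s^{-1}(y')\big)\le K\|s(z)-y'\|\quad\text{for all }z\in\Gamma\cap U,\ y'\in V. \tag{13}$$

By Lemma 3.1, choose $a\in(0,b)$ so that on $\mathbb B_a(\bar z)$ the function $s(p,x)+T(p-\bar p)$ is Lipschitz with constant $\mu$, and $\kappa\|s(p,x)\|\le b/2$. For $\kappa\|y'\|\le b/2$ set

$$E=\{((p,x),T(p-\bar p))\mid(p,x)\in\Gamma\},\qquad g(p,x)=s(p,x)+T(p-\bar p)-y'.$$

Let $(z,w)\in E$ with $z=(p,x)\in\mathbb B_a(\bar z)$, so that $g(z)-w=s(z)-y'$. Choose $p'$ with

$$T(p'-p)=s(z)-y'\quad\text{and}\quad\|p'-p\|\le\beta\|s(z)-y'\|.$$

Then $\lambda\|p'-p\|\le\kappa\|s(z)-y'\|\le b$, and with $x'$ from (12) the point $z'=(p',x')$ satisfies (3). The set $C$ of Lemma 2.1 lies in $\Gamma\cap s^{-1}(y')$, because $\Gamma\cap\mathbb B_b(\bar z)$ is closed and $a<b$. The lemma therefore yields (13), with neighborhoods that do not depend on $\Gamma$.

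We use (13) twice. Let $y\in G(x)$, with $(x,y)$ close enough to $(\bar x,0)$. First take $\Gamma=P\times\{x\}$, $z=(\bar p,x)$ and $y'=y$. Since $s(\bar p,x)-y$ is small, we obtain $p$ with $s(p,x)=y$ and $(p,x)\in U$. By (6), $(p,x)\in\operatorname{gph}S$.

Next take $\Gamma=\operatorname{gph}S$, $z=(p,x)$ and any $y'\in V$. By (6) again, every $(p',x')\in\operatorname{gph}S\cap s^{-1}(y')$ satisfies $y'\in G(x')$. Hence there is $\rho>0$ such that

$$d(x,G^{-1}(y'))\le K\|y-y'\| \tag{14}$$

whenever $y\in G(x)$ and $\|x-\bar x\|,\|y\|,\|y'\|\le\rho$.

The restriction on $y$ is removed in the usual way. Let $\|x-\bar x\|\le\min\{\rho,K\rho/3\}$ and $\|y'\|\le\rho/3$. If $\|y\|>\rho$, then (14) applied to $0\in G(\bar x)$ gives

$$d(x,G^{-1}(y'))\le\|x-\bar x\|+K\|y'\|\le 2K\rho/3\le K\|y-y'\|.$$

So for these $x$ and $y'$, inequality (14) holds for every $y\in G(x)$, and therefore $\operatorname{reg}(G;\bar x|0)\le K$. Letting $\mu\downarrow0$, and then $\lambda$ and $\beta$ decrease to their lower bounds, we obtain (8). Part (i) now gives (7). $\square$
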